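# Exact Worst-Case Position Errors for Argmax Autoencoders with Several Transparent Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Longa and Henriques state that a translation-equivariant autoencoder which reconstructs its images locates every object up to an error that does not depend on the number of objects. We determine the true worst case in the idealised limit of their architecture, with a unique argmax, delta rendering and a black background. Suppose that $n$ transparent objects of size $s_o$ are reconstructed exactly in every placement. For receptive field sizes $s_\psi$ (encoder) and $s_\phi\ge s_o$ (decoder), with all sizes odd and $s_\psi+s_o\ge6$, the worst-case position error is exactly

$$\min\left((2n-1)\Big(\frac{s_\psi}{2}+\frac{s_o}{2}-1\Big),\ \frac{s_\phi}{2}-\frac{s_o}{2}\right).$$

Their decoder term is therefore optimal, but their encoder term must be multiplied by $2n-1$. If only non-overlapping placements are reconstructed, the error stays bounded for up to three objects. It can be unbounded from four objects on, provided $s_\psi\ge3$ and $s_\phi\ge2s_o+1$. On finite datasets, both constructions extend to ReLU networks with soft argmax and Gaussian rendering.

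## 1 Introduction

An unsupervised detector has no labels against which to check its output, so a proof that reconstruction implies localisation is valuable. Longa and Henriques [1] give such a statement for an autoencoder whose bottleneck consists of one keypoint per object. They assume that objects are reconstructed in place, that each appears in at least two positions, and that no two in an image are identical. Their Theorem 4.1 then bounds the position error by

$$\min\left(\frac{s_\psi}{2}+\frac{s_o}{2}-1,\ \frac{s_\phi}{2}-\frac{s_o}{2}+\Delta_G\right),\tag{1}$$

where $\Delta_G$ accounts for the width of the Gaussian used for rendering.

We ask what the best possible bound of this kind is. The argument for (1) takes each keypoint's winning encoder window to overlap that keypoint's own object. However, an argmax compares windows across the whole image. A neighbouring object can lower the scores around one object and send its keypoint elsewhere, and the decoder may be able to undo the move.

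We study this effect in a setting chosen to favour the guarantee (sec. 3). The bottleneck is exactly equivariant, every pixel reveals which objects cover it, and every possible scene must be reconstructed perfectly. The autoencoder then has no unused codes, so changing the code of one scene forces a rearrangement of others. Even so, a keypoint can be carried along a chain of all $n$ objects. We state the results in sec. 4, illustrate them in sec. 5, and draw design consequences in sec. 6.

Our contributions in this setting are:

1. An upper bound for $n$ transparent objects, which keeps the decoder term of (1) and multiplies the encoder term by $2n-1$.
2. A construction attaining this bound to the pixel, for every $n$ and all odd sizes with $s_\psi+s_o\ge6$ and $s_\phi\ge s_o$. On finite datasets it also refutes (1) for the soft architecture.
3. A threshold for non-overlapping scenes. The error is bounded for $n\le3$. It can be unbounded for $n\ge4$ when $s_\psi\ge3$ and $s_\phi\ge2s_o+1$.

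## 2 Related Work

**Keypoint Autoencoders.** Soft-argmax keypoints are widely used for unsupervised landmark discovery [2, 3, 4], and the bottleneck studied here comes from Jakab et al. [3]. The closest work to ours is [1]. The two terms of the bound, and their geometric interpretation for one object, are due to that paper. We know of no later work that sharpens or corrects it. Gu et al. [5] analyse the bias of soft argmax. Our lower bounds have a different cause, since they hold for hard argmax.

**Identifiability of Object Representations.** Brady et al. [6], Lachapelle et al. [7] and Wiedemer et al. [8] identify object slots by imposing compositional or additive structure on the decoder. Those results recover each slot up to an invertible map and do not give an error in pixels. We impose only locality and equivariance, and allow the decoder to combine nearby keypoints arbitrarily.

**Cellular Automata and Codes.** Our upper bound passes to a torus to turn injectivity into surjectivity. This is a standard device for cellular automata, related to the Garden of Eden theorem [9, 10]. Conservative automata have been described through local particle displacements [11, 12], but an argmax encoder is not a local rule. Our construction uses a non-overlapping code (see [13]) and a shift of codewords in the manner of Hilbert's hotel. All proofs below are self-contained.

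## 3 Method

This section fixes the model. Pixels are points of $\mathbb Z^2$, distances are measured in the maximum norm, and $B_t=\{p:\|p\|\le t\}$. We write

$$s_\psi=2r+1,\qquad s_\phi=2R+1,\qquad s_o=2\rho+1,\qquad R\ge\rho.$$

The encoder and decoder terms of (1), without $\Delta_G$, are

$$a=r+\rho=\frac{s_\psi}{2}+\frac{s_o}{2}-1,\qquad b=R-\rho=\frac{s_\phi}{2}-\frac{s_o}{2}.$$

**Objects and Scenes.** Object $j\in\{1,\dots,n\}$ has a shape $S_j$ whose bounding box is $B_\rho$. A *scene* is a tuple $u\in(\mathbb Z^2)^n$ of centres, in which object $j$ covers $u_j+S_j$. The value of the image at $p$ depends only on which objects cover $p$ and on their offsets $p-u_j$. It is black if none does.

We assume that objects are *transparent*, meaning that a pixel's value determines which objects cover it. Objects in separate colour channels are an example. This is stronger than the distinctness required in [1].

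The *complete dataset* contains all scenes. The *disjoint dataset* contains those in which no pixel is covered twice.

Join two objects when their centres are within $2a$, and call the connected components *clusters*. An encoder window meets objects from at most one cluster.

**Encoder and Decoder.** Channel $j$ of the encoder gives each pixel $p$ a score, which is an arbitrary function of the image window $p+B_r$. Keypoint $z_j$ is the maximiser, and we require it to be unique in every scene of the dataset. Each keypoint is rendered as a delta in its own channel. The decoder's output at $p$ is an arbitrary function of the window $p+B_R$ of these channels. The autoencoder is *exact* if it reproduces every image in the dataset.

This is the architecture from which [1] derives its soft version. Positional encodings would add nothing here. Both datasets are translation invariant, so an exact decoder's rule at the origin is exact at every pixel.

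**Position Error.** The error of an autoencoder is

$$\min_\pi\ \sup_u\ \max_j\ \|z_{\pi(j)}-u_j\|,$$

where $\pi$ ranges over permutations. We let $\Delta_n$ be its supremum over transparent objects and autoencoders that are exact on the complete dataset.

**Marked Squares.** Our constructions use $S_j=B_\rho$, with object $j$ drawn in channel $j$ and a different positive value at each of its pixels. We use two properties.

- An encoder window centred at $p$ reveals the labels and relative positions of exactly those objects centred in $p+B_a$.
- An exact decoder exists if, for all $j$ and $w$, the keypoints in $w+B_b$ determine whether $u_j=w$. Indeed, the decoder at $p$ can make this decision for every $w\in p+B_\rho$.

If $s_\psi\ge s_o$, uniformly coloured squares have the same properties.

## 4 Theoretical Results

We first give the exact error (thm. 4.1) and its dependence on the design parameters (cors. 4.2 and 4.3). We then treat disjoint scenes (thm. 4.4) and soft networks (cor. 4.5).

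**Theorem 4.1. Exact Error Bound.** *Consider $n$ transparent objects and the complete dataset.*

*(i) For every exact autoencoder, the keypoints can be relabelled once so that, in every scene and for every $j$,*

$$\|z_j-u_j\|\le\min\big((2n_j-1)a,\ b\big),$$

*where $n_j$ is the size of the cluster containing object $j$.*

*(ii) If $s_\psi+s_o\ge6$, there are an exact autoencoder for marked squares and a scene in which some object's centre is at distance at least $\min((2n-1)a,b)$ from every keypoint.*

*Consequently, for $s_\psi+s_o\ge6$,*

$$\Delta_n=\min\left((2n-1)\Big(\frac{s_\psi}{2}+\frac{s_o}{2}-1\Big),\ \frac{s_\phi}{2}-\frac{s_o}{2}\right).\tag{2}$$

The proofs are in apps. A and B. For (i), counting shows that every arrangement of keypoints encodes some scene. If an object extended beyond the reach of its keypoint, moving that keypoint away would duplicate part of the object. This gives the term $b$ and confines each keypoint to its own cluster.

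For (ii), the encoder sends all keypoints of a chain of objects to the far end of the chain. The difficulty is that the resulting pile of keypoints would naturally encode another scene. We resolve all such conflicts with rules that an argmax can evaluate, and show that the decoder needs no extra reach. By the form of (ii), matching keypoints to objects separately in each scene does not help.

**Corollary 4.2. Error vs. Receptive Fields and Object Size.** *For $s_\psi+s_o\ge6$,*

$$\Delta_n=\begin{cases}(2n-1)\big(\frac{s_\psi}{2}+\frac{s_o}{2}-1\big)&\text{if } 2ns_o\le s_\phi-(2n-1)(s_\psi-2),\\[2pt] \frac{s_\phi}{2}-\frac{s_o}{2}&\text{otherwise.}\end{cases}$$

*If also $s_\phi\le(2n-1)(s_\psi-1)+1$, then $\Delta_n=s_\phi/2-s_o/2$.*

This follows by comparing the two terms of (2). For $n=1$ it gives the triangular dependence on object size described in [1]. As $n$ grows, the peak of the triangle moves towards small objects.

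**Corollary 4.3. Error vs. Rendering Width.** *Replace the delta by a kernel that is positive on $B_t$ and zero elsewhere, such as a truncated Gaussian, with $t\le R$. For $s_\psi+s_o\ge6$, the worst-case error on the complete dataset is $\min((2n-1)a,\ b+t)$.*

The window $p+B_R$ meets the support of the kernel exactly when the keypoint lies in $p+B_{R+t}$. Since $t\le R$, the intersection then determines the keypoint. The model is thus equivalent to delta rendering with $R+t$ in place of $R$.

**Theorem 4.4. Error for Disjoint Scenes.** *Consider $n$ transparent objects and the disjoint dataset.*

*(i) If $n\le3$, every exact autoencoder has error at most $(2n-1)a$.*

*(ii) If $n\ge4$, $s_\psi\ge3$ and $s_\phi\ge2s_o+1$, some exact autoencoder for marked squares has unbounded error, even if the permutation may depend on the scene.*

The proof is in app. C. Excluding overlaps leaves some codes unused. Two coincident keypoints can then stand for three touching objects, which frees the third keypoint to move to a distant fourth object.

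**Corollary 4.5. Soft Networks.** *Take the autoencoder from thm. 4.1(ii) or thm. 4.4(ii) and any finite subset of its dataset. Draw these scenes on a finite canvas with a margin of $a+R$ around all centres. Fix any temperature $\Theta>0$, Gaussian width $\sigma_G>0$ and $0<\varepsilon<1/4$. There are ReLU CNNs with receptive fields $s_\psi$ and $s_\phi$ which, using spatial soft argmax and Gaussian rendering, reconstruct these images exactly and place all keypoints within $\varepsilon$ of the hard ones.*

The proof is in app. D. Expression (1) is at most $a$, whatever the value of $\Delta_G$. A dataset containing the scene of thm. 4.1(ii) and a translate of it satisfies all three assumptions of [1]. Hence (1) fails for the soft architecture whenever $n\ge2$ and $b>a\ge2$.

## 5 Worked Examples

This section gives the smallest cases of the construction. Let $e=(2a,0)$, and assume $b\ge(2n-1)a$.

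**Two Objects.** By default $z_j=u_j+(a,0)$. There are two exceptions.

- If $u_2-u_1=e$, the default window of keypoint 1 sees object 2 and receives score zero. Keypoint 1 falls back to $u_2+(a,0)$, at distance $3a$ from its object.
- If $u_2=u_1$, keypoint 1 goes to $u_1-(a,0)$.

The keypoint gap is $z_2-z_1=\tau(u_2-u_1)$, where $\tau$ exchanges $0$ and $e$. No information is lost.

**Three Objects.** Let $c=(0,2)$. Keypoint 3 stays at its default position. The two gaps between consecutive objects are mapped by the first applicable row below.

| Object gaps | Keypoint gaps |
|---|---|
| $(e,e)$ | $(0,0)$ |
| $(0,e)$ | $(2e,0)$ |
| $(-e,e)$ | $(c,-c)$ |
| $(c,-c)$ | $(e,0)$ |
| $(g,e)$ | $(g+e,0)$ |
| $(g,0)$ | $(\tau(g)-e,e)$ |
| $(g,g')$ | $(\tau(g),g')$ |

This map is a bijection, and its first row has error $5a$.

**Numerical Values.** For the default receptive fields in the experiments of [1], $s_\psi=9$ and $s_\phi=25$, eq. (2) gives the following errors in pixels.

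| Object size $s_o$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| $n=1$, equal to (1) with $\Delta_G=0$ | 4 | 5 | 6 | 7 | 8 |
| Any $n\ge2$ | 12 | 11 | 10 | 9 | 8 |

## 6 Discussion

Within our model, the results have three consequences for design.

1. With many objects, the decoder is what limits the worst case. Shrinking the encoder helps only once $(2n-1)a<b$.
2. Overlapping scenes matter. For four or more objects, removing them from the dataset can turn a bounded error into an unbounded one.
3. On the complete dataset, an object with no neighbour within $2a$ obeys the original bound $\min(a,b)$. Our lower bound is therefore compatible with the small errors observed in [1].

The results also have limits. The lower bounds concern worst-case scenes and networks of unrestricted width, and we do not claim that gradient descent finds these networks. The upper bounds assume a unique hard argmax and exact reconstruction. They do not cover finite temperature, untruncated Gaussians or opaque occlusion. When $s_\psi+s_o=4$ we prove only the upper bound in (2). When $s_\psi+s_o=2$ the error is zero.

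## 7 Conclusion

For argmax autoencoders that reconstruct all placements of $n$ transparent objects, with $s_\psi+s_o\ge6$, we have found the worst-case position error exactly. The bound of Longa and Henriques, taken with $\Delta_G=0$, is optimal for one object. For $n$ objects its encoder term must be multiplied by $2n-1$, and neither term of the resulting bound can be improved. A stronger guarantee will need further assumptions on the data, the networks or the training procedure.

## A Proof of Theorem 4.1(i)

We begin with three facts that hold for both datasets.

- **(F1)** Every keypoint's encoder window meets an object, so the keypoint is within $a$ of that object's centre. This is because the infinitely many black windows share one score and the maximiser is unique.
- **(F2)** Translate the clusters independently, keeping them separate. Then each keypoint moves with the cluster that its window meets, because the non-black windows keep their contents.
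- **(F3)** The decoder outputs black wherever its window contains no keypoint, since it does so far from all objects.

**Step 1: every code is used.** Run the same local rules on the torus $T=(\mathbb Z/N\mathbb Z)^2$, with $N$ sufficiently large. Put $D=a+R$. If $N>n(2D+1)$, every scene on $T$ has a row and a column at distance greater than $D$ from all centres. Cut along them to obtain a planar scene. By (F1), no encoder or decoder window contains an object or keypoint from across the cut.

Thus the encoder on $T$ has unique maximisers and the reconstruction is exact. By transparency the image determines the scene, so $u\mapsto z$ is injective on the finite set $T^n$. It is therefore bijective. Every $z\in T^n$ decodes to the image of a scene, and different codes decode to different images.

**Step 2: isolated keypoints.** Call keypoint $k$ *isolated* if it is more than $2R+2\rho$ from all others. The output on $z_k+B_R$ is then a patch that depends only on $k$.

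Take a code with all keypoints isolated. The patches are more than $2\rho$ apart, so by (F3) each object lies entirely in one patch. No patch is black, since otherwise moving its keypoint to another isolated position would leave the image unchanged. The $n$ patches therefore contain one object each. Relabel so that patch $j$ contains object $j$. This labelling does not depend on $N$.

**Step 3: the decoder term.** Let $z$ encode $u$. Suppose that some $p\in u_j+S_j$ has $\|p-z_j\|>R$. By (F3), $p$ is within $R$ of another keypoint. Form $z'$ by moving keypoint $j$ to a point more than $2R+2\rho$ from all of $z_1,\dots,z_n$.

The decoder window at $p$ is unchanged, so the image decoded from $z'$ still shows object $j$ at $p$. By Step 2 it also shows a full copy of object $j$ in $z'_j+B_R$, which does not contain $p$. More than $|S_j|$ pixels are then covered by object $j$, contradicting Step 1.

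Hence $u_j+S_j\subseteq z_j+B_R$. Since $S_j$ has bounding box $B_\rho$, we obtain $\|z_j-u_j\|\le R-\rho=b$. Every planar scene embeds in a large torus with the same keypoints, so this also holds in the plane.

**Step 4: the encoder term.** Suppose that the window at $z_j$ meets a cluster not containing object $j$. Translate the cluster of object $j$ far away. By (F2), $z_j$ does not move, which contradicts Step 3.

Thus $z_j$ is within $a$ of a centre in the cluster of $j$. That centre is joined to $u_j$ by at most $n_j-1$ steps of length at most $2a$. This gives $\|z_j-u_j\|\le(2n_j-1)a$. ∎

## B Proof of Theorem 4.1(ii)

The hypothesis says that $a\ge2$. Put $\delta=\min((2n-1)a,b)$. If $\delta\le a$, use $z_j=u_j+(\delta,0)$ and a scene with widely separated objects.

Otherwise write $\delta=a+\Lambda$ and let $M=1+\lceil\Lambda/(2a)\rceil$, so that $2\le M\le n$. Choose integers $\lambda_1=\dots=\lambda_{M-2}=2a$ and $1\le\lambda_{M-1}\le2a$ with sum $\Lambda$. Objects $j>M$ receive the keypoint $z_j=u_j$ and are ignored by the other channels.

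For the first $M$ objects we define a map $y=F(u)$ and set $z_h=y_h+(a,0)$. We show that $F$ is injective (B.2), that an encoder computes it (B.3), and that a decoder inverts it (B.4).

### B.1 The Code

Let $e_h=(\lambda_h,0)$. Let $c_h=(0,1)$ for odd $h$ and $c_h=(0,2)$ for even $h$. For a sequence of points $u$, *gap $h$* is $u_{h+1}-u_h$. We name five of its possible values:

| link | zero | opening | middle | closing |
|---|---|---|---|---|
| $e_h$ | $0$ | $c_{h+1}$ | $c_{h+1}-c_h$ | $-c_h$ |

These are distinct for each $h$. The heights of the last three are $2,1,-1$ for odd $h$ and $1,-1,-2$ for even $h$.

An interval of labels $[i,j]$ with $i<j$ is a *knot* if

$$u_i=u_j\quad\text{and}\quad u_h=u_j+c_h\ \text{ for } i<h<j.$$

A *short* knot has $j=i+1$ and consists of one zero gap. A *long* knot consists of an opening gap, any number of middle gaps, and a closing gap. It follows that distinct knots share no gap, that no knot contains a link, and that at most one knot ends at a given label. Each knot lies in a single column.

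For a label $h$ other than the last, let $\kappa(h)$ be the least $k>h$ such that $k$ is the last label or gap $k$ is not a link. We write $(u_{<h},p)$ for the sequence $u_{<h}$ followed by $p$ in place $h$. Define $y=F(u)$ by four mutually exclusive rules.

- **(R1)** If gap $h$ is a link, then $y_h=u_{\kappa(h)}$, unless $(u_{<h},u_{\kappa(h)})$ ends in a knot. In that case $h$ *deviates*, and $y_h=u_{\kappa(h)}+c_h$.
- **(R2)** If gap $h$ is the closing gap of a knot, then $y_h=u_{\kappa(h)}$.
- **(R3)** If gap $h$ is any other gap of a knot $[i,j]$, then $y_h=u_h-e_{j-1}$.
- **(R4)** Otherwise, and for the last label, $y_h=u_h$.

These rules define $F$ on sequences indexed by any interval of labels.

If all $M-1$ gaps are links, no label deviates and every $y_h$ equals $u_M$. All $M$ keypoints are then at distance $\Lambda+a=\delta$ from $u_1$. Placing any remaining objects far away gives the scene required by the theorem.

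### B.2 Injectivity

**Lemma B.1.** *For any sequence $v$ and point $p$, the sequence $(v,p)$ ends in a link if and only if $(F(v),p)$ does. The same holds for ending in a knot.*

*Proof.* Let $w=F(v)$ and let $t$ be the last label of $v$. Since $w_t=v_t$, the two extended sequences have the same final gap. This settles links and short knots. For long knots it suffices to show the following: if one of $v,w$ ends in an opening gap followed only by middle gaps, on labels $[i,t]$, then $v$ and $w$ agree on $[i,t]$.

If $v$ ends this way, these gaps are not links and belong to no knot of $v$. Rule (R4) therefore applies throughout $[i,t]$.

If $w$ ends this way, we show by downward induction that (R4) applies to each $h\in[i,t]$. It applies to $t$. Suppose it applies to $h+1$. Then $w_{h+1}=v_{h+1}$, $\kappa(h)=h+1$, and any knot of $v$ containing gap $h$ ends at $h+1$. Rule (R1) would make gap $h$ of $w$ zero or closing. Rule (R2) would make it zero. Rule (R3) could apply only to a short knot, and would make it a link. As the gap is opening or middle, (R4) applies. ∎

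**Lemma B.2.** *On every interval of labels, $F$ is injective.*

*Proof.* We use induction on the length, length one being trivial. We write the labels as $1,\dots,k$; the value of the first label plays no role. Let $y=F(u)$ and $p=u_k=y_k$. Let $j$ be least such that gaps $j,\dots,k-1$ are all links, allowing $j=k$. There are three cases.

- **A.** No knot of $u$ ends at $j$. Put $m=j$.
- **B.** The short knot $[i,j]$, with $i=j-1$, ends at $j$. Put $m=j$.
- **C.** A long knot $[i,j]$ ends at $j$. Put $m=j-1$.

The rules for earlier labels do not look past a gap that is not a link, except within a knot. Hence

$$y_{<j}=F(u_{<j})\ \text{ in case A},\qquad (y_{<i},u_i)=F(u_{\le i})\ \text{ in cases B and C}.\tag{3}$$

In case A this uses that gap $j-1$, if it exists, is neither a link nor part of a knot.

For $m<h<k$, gap $h$ is a link and $u_{h-1}$ is strictly left of $p$. So $h$ does not deviate, and $y_h=p$.

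*Recovering $m$.* Let $s$ be least such that $y_s=\dots=y_k$. We claim that $m=s-1$ if a knot of $y$ ends at $s$, and $m=s$ otherwise.

- In case A, suppose that $(u_{<j},p)$ does not end in a knot. This always holds when $j=k$. Then $y_j=p$. By (3) and Lemma B.1, $y_{\le j}$ does not end in a knot. In particular $y_{j-1}\ne p$ if $j>1$, so $s=j=m$.
- In case A, suppose instead that $(u_{<j},p)$ ends in a knot. Then $j<k$ and $j$ deviates. By Lemma B.1, $(y_{<j},p)$ ends in a knot $[l,j]$. Since $y_j=p+c_j$ and $y_{j+1}=p$, we have $s=j+1$, and $[l,s]$ is a knot of $y$.
- In case B, $y_j=p$. Indeed, if $j<k$ then $u_{j-1}=u_j$ is strictly left of $p$, so $j$ does not deviate. In case C, $y_{j-1}=p$ by (R2). In both cases (R3) puts $y_{m-1}$ strictly left of $p$. Thus $s=m$, and no knot of $y$ ends at $s$.

This proves the claim. Therefore $y$ determines $m$ and the point

$$q=p-(e_m+\dots+e_{k-1}).$$

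*Recovering the case.* We examine the sequence $(y_{<m},q)$.

- In case A, $q=u_j$. By (3) and Lemma B.1, the sequence ends in neither a link nor a knot.
- In case B, $q=u_j$ and $y_{m-1}=q-e_{m-1}$. The sequence ends in a link.
- In case C, $q=u_j-e_{j-1}$. Rule (R3) gives $y_i=q$ and $y_h=q+c_h$ for $i<h<m$. The sequence ends in the knot $[i,m]$.

These outcomes are mutually exclusive. So $y$ determines the case, the label $j$, and the label $i$ where it is defined. It then determines $u_j,\dots,u_k$ in case A, and $u_i,\dots,u_k$ in cases B and C. The remaining points are determined by (3) and the induction hypothesis. ∎

### B.3 The Encoder

For a pixel $w$, the encoder window centred at $w+(a,0)$ reveals all objects centred in

$$V(w)=w+[0,2a]\times[-a,a].$$

Channel $h$ gives this window the largest applicable score from the following list, or $0$ if none applies.

1. Score $2M+1$ if (R3) or (R4) applies to $h$ and prescribes $y_h=w$.
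2. Score $2(M-k)+1$ if $w=u_k$ for some $k>h$ such that $k=M$ or gap $k$ is not a link.
3. Score $2(M-k)+2$ if, for such a $k$, we have $w=u_k+c_h\ne u_h$ and $(u_{<h},u_k)$ ends in a knot.

Each condition can be decided from $V(w)$. A knot lies in one column and spans a height of at most $2\le a$. In condition 1 for (R3), that column is $\lambda_{j-1}\le2a$ to the right of $w$. In all other tests it is the column of $w$. A link is tested by looking at most $2a$ to the right of an object in the column of $w$, at a height within $2$ of $w$.

If (R3) or (R4) applies to $h$, exactly one pixel has score $2M+1$, and all other scores are smaller.

Otherwise condition 1 never holds. The least eligible $k$ is $\kappa(h)$, and its scores exceed those of every larger $k$. It remains to check condition 3 for $k=\kappa(h)$.

- Under (R1), $u_h$ is strictly left of $u_k$. So condition 3 holds at $u_k+c_h$ exactly when $h$ deviates.
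- Under (R2) with $k=h+1$, it fails because $u_h=u_k+c_h$.
- Under (R2) with $k>h+1$, it fails because $u_{h-1}$ is strictly left of $u_k$.

In every case the unique maximiser is the window centred at $y_h+(a,0)$.

### B.4 The Decoder

If $h$ deviates because $(u_{<h},u_{\kappa(h)})$ ends in the knot $[i,h]$, call $[i,h]$ a *hook* of $u$. Its last gap has a negative horizontal component. Its earlier gaps, if any, are an opening gap followed by middle gaps.

Call links, knots and hooks *pieces*. Their gap patterns show that distinct pieces share no gap. A *block* is a maximal interval of labels all of whose gaps belong to pieces; it may be a single label.

The rule for a label involves only its own block, and restricting to a union of blocks creates no new piece. Hence, for any interval $I$ that is a union of blocks,

$$F(u)|_I=F(u|_I).\tag{4}$$

For $h\le k$, define the rectangle

$$Q(h,k)=[0,\ \lambda_h+\dots+\lambda_{k-1}]\times[-2(k-h),\ 0].$$

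Then $Q(h,k)+Q(k,l)=Q(h,l)$.

**Lemma B.3.** *Let $h$ belong to a block with last label $\beta$, and let $y=F(u)$. Then $y_\beta-u_h$ and $y_\beta-y_h$ both lie in $Q(h,\beta)$.*

*Proof.* By (R4), $y_\beta=u_\beta$, so we may assume $h<\beta$.

The endpoints of each piece have equal height, and its interior points are $1$ or $2$ higher. Under (R1) and (R2), $\kappa(h)$ is an endpoint of a piece in the block. Therefore every $u_h$ and $y_h$ in the block is $0$, $1$ or $2$ higher than $u_\beta$. This gives the vertical bounds.

Each gap $l$ in the block has horizontal component at most $\lambda_l$. The only leftward gaps are the last gaps of hooks, and each is cancelled horizontally by the links immediately after it. This gives both horizontal bounds for $u_h$.

Under (R1) and (R2), the column of $y_h$ lies between those of $u_h$ and $u_\beta$. Under (R3), $y_h$ is $\lambda_{j-1}$ to the left of $u_j$, where $h<j\le\beta$. It is thus left of $u_\beta$ by at most $\lambda_{j-1}+\dots+\lambda_{\beta-1}$. Under (R4), $y_h=u_h$. ∎

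**Lemma B.4.** *Suppose that the scenes $u$ and $u'$ have the same labelled keypoints in $w+B_\delta$, and that $u_m=w$ for some $m\le M$. Then $u'_m=w$.*

*Proof.* Let $y=F(u)$ and $y'=F(u')$. Call an interval $I=[\alpha,\beta]$ containing $m$ *good for $y$* if

$$y_\beta-w\in Q(m,\beta)\quad\text{and}\quad y_\beta-y_h\in Q(h,\beta)\ \text{ for all } h\in I.$$

Define goodness for $y'$ in the same way. If $I$ is good for $y$, subtracting gives

$$y_h-w\in[-\Lambda,\Lambda]\times[-2(M-1),2(M-1)]\qquad(h\in I).$$

We have $\delta=a+\Lambda\ge4M-5\ge2(M-1)$. So the keypoint $y_h+(a,0)$ lies in $w+B_\delta$, and hence $y'_h=y_h$. The same argument applies with $y$ and $y'$ exchanged. Thus an interval that is good for one is good for both, and $y=y'$ on it.

By Lemma B.3, the block of $m$ in $u$ is good. Let $I=[\alpha,\beta]$ be a maximal good interval. Let $J$ be a block of $u$ that meets $I$, with last label $\gamma$.

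- If $\gamma\le\beta$, then $\gamma\in I$. For $h\in J$, Lemma B.3 gives $y_\beta-y_h\in Q(\gamma,\beta)+Q(h,\gamma)=Q(h,\beta)$.
- If $\gamma>\beta$, then $\beta\in J$, so $y_\gamma-y_\beta\in Q(\beta,\gamma)$. Adding this to the conditions for $I$ gives the required conditions with endpoint $\gamma$. Lemma B.3 gives them for $h\in J$.

In both cases $I\cup J$ is good, so $J\subseteq I$. The same reasoning applies to the blocks of $u'$, using $y'$. Therefore $I$ is a union of blocks in both scenes. By (4), $F(u|_I)=F(u'|_I)$. Lemma B.2 gives $u|_I=u'|_I$, and in particular $u'_m=w$. ∎

Since $\delta\le b$, the keypoints in $w+B_b$ determine whether $u_m=w$. This is immediate for $m>M$, and follows from Lemma B.4 for $m\le M$. An exact decoder therefore exists (sec. 3), which completes the proof of thm. 4.1(ii). ∎

## C Proof of Theorem 4.4

**(i)** Take a scene with widely separated objects. By (F1) and (F3), each object has a keypoint nearby, and hence exactly one. Relabel so that keypoint $j$ is the one near object $j$. A keypoint $j$ far from all other keypoints then decodes to object $j$ alone.

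Now take any disjoint scene. We claim that the window of each keypoint $j$ meets the cluster of object $j$. This is clear if there is only one cluster. Otherwise, by (F2), we may move the clusters far apart.

By (F3), each cluster receives at least one keypoint. A cluster that receives only keypoint $j$ must consist of object $j$ alone. Since $n\le3$, all clusters have at most two objects, and at most one has two. Each cluster therefore receives at least as many keypoints as it has objects, and so exactly as many. Single objects receive their own keypoints, and a pair receives the remaining two.

This proves the claim, and the bound $(2n-1)a$ follows as in Step 4 of app. A.

**(ii)** The hypotheses say that $a,b\ge\rho+1$. Let $d=(\rho,\rho)$. Call a scene *special* if

$$u_1=u_3+(s_o,0),\qquad u_2=u_3+(0,s_o).$$

These three squares are disjoint, and their centres are within $\rho+1$ of $u_3+d$. The encoder window at $u_3+d$ can therefore decide whether the scene is special. Assign the following scores, with $0$ everywhere else.

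- Channel $j\in\{1,2\}$ has score $1$ at $u_j$. It has score $2$ at $u_3+d$ if the scene is special.
- Channel $3$ has score $1$ at $u_4$. It has score $2$ at $u_3+d$ if the scene is not special.
- Channel $j\ge4$ has score $1$ at $u_j$.

All maximisers are unique. In a scene that is not special, each keypoint lies in its own object, so no two coincide. In a special scene, $z_1=z_2=u_3+d$ and $z_3=z_4=u_4$.

The decoder places objects as follows.

- If $z_1=z_2$, it places objects 1, 2 and 3 in the special arrangement with $u_3=z_1-d$. Otherwise it places objects 1 and 2 at $z_1$ and $z_2$.
- If $z_3\ne z_4$, it places object 3 at $z_3-d$.
- It places each object $j\ge4$ at $z_j$.

Whether a centre is placed at $w$ depends only on the keypoints in $w+B_{\rho+1}$, so an exact decoder exists.

Finally, take a special scene in which all objects $j\ge4$ are at distance at least $L$ from $u_3$. Under any permutation, one of the first three objects is matched to a keypoint other than $z_1$ and $z_2$. Its error is at least $L-s_o$, and $L$ is arbitrary. ∎

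## D Proof of Corollary 4.5

Any function on a finite subset of Euclidean space is computed by a ReLU network with one hidden layer. To see this, project the set injectively onto a line and interpolate piecewise linearly. Only finitely many windows occur in our dataset. Each local rule is therefore computed by one convolution of the full receptive field size, a ReLU, and a $1\times1$ convolution. The margin keeps all objects and hard keypoints on the canvas, so zero padding agrees with the planar model.

Spatial soft argmax is the mean pixel position under the softmax of the scores divided by $\Theta$. The hard maximisers are unique, and the canvas and dataset are finite. Multiplying the scores by a large constant thus brings every soft keypoint within $\varepsilon$ of the hard one.

The hard keypoint's pixel is then at Euclidean distance at most $\sqrt2/4$ from the centre of the rendered Gaussian. Every other pixel is at distance at least $3/4$. The Gaussian is strictly larger at the first distance than at the second. A clipped affine function, built from two $1\times1$ ReLU units per channel, therefore converts each Gaussian map into the exact delta map. Composing it with the hard decoder gives exact reconstruction without enlarging the receptive field. ∎
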